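\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\boldsymbol{\lambda}}

\title{On the sample size needed to estimate the order of smoothness from binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor-Rodriguez and Ghosh (2015) choose the degree of a polynomial regression with the median probability model, and treat binary responses through a probit link and an intrinsic prior. We determine how many observations this procedure needs to recognize a steep straight line. Let the predictor be uniform on $[-1,1]$, the success probability be $\Phi(\beta x)$, and the prior on the order be geometric. As $n$ and $\beta$ tend to infinity, there is a sharp transition at
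\[
\log n=\tfrac13\,\beta^{4/5}\big(\tfrac45\log\beta\big)^{3/5}.
\]
Above it, the posterior probability of order one tends to one. Below it, the selected order diverges, although the model is correctly specified. Between $\log n=\log^3\beta$ and the transition, the selected order is asymptotic to $(3\beta\log n)^{2/3}/\log(\beta^2/\log n)$, so it grows as data accumulate. For perfectly separated responses ($\beta=\infty$) it is of order $n^{2/5}(\log n)^{-3/5}$. Multiplying the prior variance by a constant changes none of these conclusions. Under a Student version of the prior with more than one degree of freedom, a sample size polynomial in $\beta$ suffices.
\end{abstract}

\section{Introduction}

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent, with $X_i$ uniform on $[-1,1]$, $Y_i\in\{-1,1\}$ and
\begin{equation}\label{eq:truth}
\Pr(Y_i=1\mid X_i=x)=\mu(x)=\Phi(\beta x).
\end{equation}
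On the probit scale this regression function is a polynomial of order one. The slope $\beta$ measures the strength of the signal, and $\beta=\infty$ stands for the separated responses $Y_i=\sign(X_i)$.

\citet{TG} estimate the order of a polynomial regression by the median probability model (MPM) of \citet{BB}. For normal responses they give an asymptotic optimality result under posterior predictive loss, and their simulations select smaller models than cross-validation does. In their Section 6.2 they extend the method to binary responses with the intrinsic prior of \citet{LMC}, and obtain order one in a data example. They give no theory for this extension. We ask how far its parsimony can be guaranteed, starting from the simplest case \eqref{eq:truth}.

Consistency of objective Bayes factors is usually studied with the true coefficients held fixed; see \citet{CGMM} for intrinsic priors in linear models and \citet{LC} for generalized linear models. Two difficulties with large coefficients are known in the normal linear model. A fixed $g$-prior limits the evidence against the null model \citep{Liang}, and under mixtures of $g$-priors a large coefficient can cause a moderate one to be dropped \citep{SHM}. Both favor models that are too small. For binary responses, Bayesian work on separation addresses the existence of posterior moments \citep{GLM,Tail}. For logistic regression with Gaussian design, maximum likelihood needs a sample size only linear in the signal strength \citep{CLM}. We know of no earlier result that determines how the sample size needed for Bayesian order selection depends on this strength.

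In this article we show that the dependence is stretched exponential, and that the errors are toward models that are too large. With the intrinsic prior and a geometric prior on the order, let $n,\beta\to\infty$ and put
\begin{equation}\label{eq:crit}
L_\beta=\tfrac13\,\beta^{4/5}\big(\tfrac45\log\beta\big)^{3/5}.
\end{equation}
If $\log n\ge(1+\eps)L_\beta$, the MPM has order one with probability tending to one. If $\log n\le(1-\eps)L_\beta$, its order tends to infinity in probability. Below the transition we also find the selected order: exactly to first order when $\log n\ge\log^3\beta$, and up to constants in probability when $n$ is at most polynomial in $\beta$.

The mechanism is as follows. The responses determine the latent function only where its absolute value is below about $\sqrt{2\log n}$. Elsewhere, any value of the right sign beyond this level fits about equally well. A normal prior penalizes the square of the function, so it prefers a polynomial that follows the line near the origin and then falls back to a plateau. The transition occurs when the best such polynomial costs as much as the line.

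Finding that cost is an extremal problem related to the incomplete polynomials of \citet{Lorentz} and \citet{SV}. Their principle, that a zero of high order forces a polynomial to be small on an interval of predictable length, underlies Lemmas \ref{lem:flat} and \ref{lem:bump}. We prove the versions that we need. Our likelihood and prior mass bounds follow the methods of \citet{WS} and \citet{GGV}.

Section 2 contains the facts about polynomials. Section 3 specifies the procedure and develops bounds for its posterior. Section 4 locates the transition, Section 5 treats smaller samples and separated responses, and Section 6 considers a Student prior.

\section{Preliminaries: Legendre bases and incomplete polynomials}

Let $\phi_j$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$. For $f=\lambda_0+\sum_{j=1}^k\lambda_j\phi_j$, write $V(f)=\sum_{j=1}^k\lambda_j^2$, which is the variance of $f(X)$. The letters $c,C$ denote positive constants that may change from line to line.

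We have $\phi_j(x)^2\le\min\{2j+1,\,C(1-x^2)^{-1/2}\}$ \citep[Chapter 7]{Szego}. Bernstein's inequality on $[-3/4,3/4]$ then gives $|\phi_j'|\le Cj$ on $[-1/2,1/2]$. Hence
\begin{equation}\label{eq:leg}
\max_{|x|\le1}|f-\lambda_0|\le(k+1)\sqrt{V(f)},\qquad
\max_{|x|\le1/2}|f'|\le Ck^{3/2}\sqrt{V(f)}.
\end{equation}
Retaining only the odd part of $f$ gives
\begin{equation}\label{eq:odd}
V(f)\ge\int_0^1\Big(\frac{f(x)-f(-x)}2\Big)^2dx .
\end{equation}

We use the following classical inequalities \citep[see][]{BE}. Let $q$ have degree at most $k$, with $|q|\le1$ on $[-1,1]$. Then $|q'|\le k^2$ on that interval (Markov's inequality), $|q(x)|\le|2x|^k$ for real $|x|\ge1$, and
\begin{equation}\label{eq:growth}
|q(z)|\le e^{k|z|},\qquad |q(\sin z)|\le e^{k|\operatorname{Im}z|},\qquad z\in\mathbb C .
\end{equation}

\subsection{Polynomials that are flat at the origin}

The first lemma says that extreme smallness on a short interval spreads to a much longer one.

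\begin{lemma}\label{lem:flat}
Let $k>0$, $0<\delta<b\le1$ and $0<\eps<1$. Suppose that $q$ has degree at most $k$, that $|q|\le1$ on $[-1,1]$, and that $|q|\le\{\delta/(4b)\}^{kb}$ on $[-\delta,\delta]$. Then
\[
|q(x)|\le\exp\{-kb(\eps^{3/2}/3-\delta^2/b^2)\}\qquad\text{for }|x|\le\sin((1-\eps)b).
\]
\end{lemma}

\paragraph{Proof} Let $\Omega$ be the complex plane with $[-\delta,\delta]$ and the real rays $|x|\ge b$ removed. Put $\gamma=1+\sqrt{1-\delta^2/b^2}$ and
\[
U(z)=k\operatorname{Re}\sqrt{b^2-z^2}+kb\log\frac{|z+\sqrt{z^2-\delta^2}|}{\gamma\,|b+\sqrt{b^2-z^2}|},
\]
where $\sqrt{b^2-z^2}$ has positive real part and $\sqrt{z^2-\delta^2}\sim z$ at infinity. This function is harmonic on $\Omega$ and extends continuously to the plane. It is nonnegative on the rays, and at least $kb\log\{\delta/(4b)\}$ on $[-\delta,\delta]$.

The subharmonic function $\log|q(\sin z)|-U(z)$ is therefore nonpositive on the finite boundary of $\Omega$. It is bounded above by \eqref{eq:growth}, because $\operatorname{Re}\sqrt{b^2-z^2}\ge|\operatorname{Im}z|$ and the logarithm in $U$ is bounded. By the Phragm\'en--Lindel\"of principle it is nonpositive throughout $\Omega$.

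For real $\delta<|\theta|\le(1-\eps)b$, let $u=\sqrt{1-\theta^2/b^2}\ge\sqrt\eps$. Then
\[
U(\theta)\le kb\{u-\operatorname{artanh}u+\log(2/\gamma)\}\le-kb(u^3/3-\delta^2/b^2).
\]
For $|\theta|\le\delta$, the bound on $q(\sin\theta)$ follows from the hypothesis (QED).

\bigskip
The second lemma shows that a zero of order $\ell$, in a polynomial of degree $d$, does not force exponential smallness at distance $\ell/d$. We write $T_d$ for the Chebyshev polynomial.

\begin{lemma}\label{lem:bump}
Let $d$ be odd, $0<a\le1$ and $\ell=\lfloor da\rfloor\ge1$. There is an odd polynomial $P$ of degree at most $d$ such that $|P|\le1$ on $[-1,1]$,
\[
|P(a)|\ge\frac1{4d^2},\qquad\text{and}\qquad |P(x)|\le e\,(e|x|/a)^\ell\quad\text{for }|x|\le a .
\]
\end{lemma}

\paragraph{Proof} Expand $T_d(x\cos t)=\sum_{|j|\le d}P_j(x)e^{ijt}$. Each $P_j$ is a real odd polynomial of degree at most $d$, divisible by $x^{|j|}$ and bounded by one on $[-1,1]$. Let $\eta=\max_{|j|\ge\ell}|P_j(a)|$.

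At $x=a$, the part of the sum with $|j|<\ell$ is bounded by $1+2d\eta$. By Bernstein's inequality its derivative in $t$ is at most $(\ell-1)(1+2d\eta)$ in modulus. The derivative of the other part is at most $2d^2\eta$. The derivative of $T_d(a\cos t)$ at $\pi/2$ has modulus $da\ge\ell$. Thus $\ell\le\ell-1+4d^2\eta$.

Take for $P$ a coefficient that attains $\eta$. The last bound follows from \eqref{eq:growth} and the maximum principle for $P(z)/z^\ell$ on $|z|\le a$ (QED).

\subsection{Approximating the sign function}

For odd $r$, let $\kappa_r(x)=\{T_r(x)/(rx)\}^2$. If $x=\sin\theta$, then $\kappa_r(x)$ is the square of the average of $\cos(2j\theta)$ over $|j|\le(r-1)/2$. Using $|\sin j\theta|\le|j\sin\theta|$, we obtain
\begin{equation}\label{eq:kappa}
1-(rx)^2/3\le\kappa_r(x)\le\min\{1,(rx)^{-2}\},\qquad |x|\le1 .
\end{equation}
Given $0<\gamma<1$ and an integer $p\ge1$, take the least odd $r\ge5/\gamma$ and set $s(x)=\int_0^x\kappa_r^p\big/\int_0^1\kappa_r^p$. By \eqref{eq:kappa}, the denominator is at least $2/(3r\sqrt p)$, and $\int_\gamma^1\kappa_r^p\le5^{1-2p}/\{r(2p-1)\}$. Therefore $s$ is an odd nondecreasing polynomial with
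\begin{equation}\label{eq:sign}
s(1)=1,\qquad s(\gamma)\ge1-e^{-p},\qquad \deg s\le Cp/\gamma .
\end{equation}

\section{Methodology}

\subsection{Priors on the parameters and on the model space}

The order-$k$ model has $\Pr(Y=y\mid x)=\Phi(yf(x))$, with $f=\lambda_0+\sum_{j=1}^k\lambda_j\phi_j$. Let $\Psi_k$ be the $n\times k$ matrix with entries $\phi_j(X_i)$, and let $G_k=\Psi_k'\Psi_k/n$. The prior $\Pi_k$ gives $\lambda_0$ Lebesgue measure, and
\begin{equation}\label{eq:prior}
\bl_k=(\lambda_1,\ldots,\lambda_k)'\sim N\Big(0,\ \frac{2}{\omega(k+1)}\,G_k^{-1}\Big).
\end{equation}
With $\omega=1$, the latent normal responses have covariance $I+\frac{2n}{k+1}\Psi_k(\Psi_k'\Psi_k)^{-1}\Psi_k'$. This is the specification of \citet[Section 6.2]{TG}, with the predictor moved from $[0,1]$ to $[-1,1]$. We allow any fixed $\omega>0$. In Section 6 we instead take $\omega\sim\mathrm{Gamma}(\nu/2,\nu/2)$ with $\nu>1$, and call the result the Student prior.

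As in that paper, the order $K$ is at most $\cN=\lfloor n^{2/3}\rfloor$, and a term may enter only if its predecessor does. Independent inclusion probabilities with a common Beta distribution of mean $\rho\in(0,1)$ give the geometric prior $\pi_k=(1-\rho)\rho^k$ for $k<\cN$, with $\pi_\cN=\rho^\cN$. Constants may depend on $\rho$ and on $\omega$ or $\nu$.

All limits are taken as $n\to\infty$ and $\beta=\beta_n\to\infty$, and $L=\log n$. The value $\beta=\infty$ is allowed unless excluded. We say that the posterior \emph{concentrates} on a set if its posterior probability tends to one in probability. The order of the MPM is the posterior median of $K$. Hence, with probability tending to one, it lies in any interval on which the posterior of $K$ concentrates.

For $k\ge2$, the expected squared Frobenius norm of $G_k-I$ is at most $n^{-1}\E\{\sum_{j\le k}\phi_j(X)^2\}^2\le Ck^2\log k/n$. Taking $k=\lfloor n^{0.45}\rfloor$ and passing to principal submatrices, the event
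\[
\cG=\{\|G_k-I\|\le n^{-0.01}\text{ for all }k\le n^{0.45}\}
\]
has probability tending to one.

\subsection{Marginal likelihoods and posterior probabilities}

Let $\Lambda(f)$ be the likelihood of $f$ divided by the likelihood under \eqref{eq:truth}, and let $Z=\sum_k\pi_k\int\Lambda\,d\Pi_k$. Write $\KL(f)$ for the Kullback--Leibler divergence from \eqref{eq:truth} to the law of one observation under $f$, and
\[
h(f)^2=\E\sum_{y=\pm1}\Big\{\sqrt{\Phi(yf(X))}-\sqrt{\Phi(y\beta X)}\Big\}^2 .
\]

We first bound $Z$ from below. Let $B\subset\mathbb R^{k+1}$ be a nonrandom set of coefficients, with volume $0<|B|<\infty$, on which $n\KL\le\Delta$. Since $\E\Lambda\le1$, the negative part of $\log\Lambda(f)$ has mean at most $\Delta+1$. Jensen's inequality for the uniform distribution on $B$ gives
\begin{equation}\label{eq:jensen}
\log\int_B\Lambda\ \ge\ \log|B|-O_P(1+\Delta).
\end{equation}
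If $\omega$ is fixed, $1\le k\le n^{0.45}$ and $V\le v$ on $B$, it follows that on $\cG$
\begin{equation}\label{eq:evidence}
\log Z\ge\log|B|-(1+o(1))\,\omega\,\frac{(k+1)v}4-Ck-O_P(1+\Delta).
\end{equation}

The divergence $\mathrm{kl}(u,v)$ from the Bernoulli law with mean $\Phi(u)$ to that with mean $\Phi(v)$ satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(u,v)\le\frac{(u-v)^2}2,\qquad
\mathrm{kl}(u,v)\le C\Phi(-v)+C\Phi(-u)(1+v^2)\quad\text{if }v\ge-1 .
\end{equation}
The first bound is the divergence between the latent normal laws. The second follows from $\mathrm{kl}(u,v)\le-\log\Phi(v)-\Phi(-u)\log\Phi(-v)$. In particular, put $H=\sqrt{2L}+2$, and suppose that $\beta<\infty$ and
\begin{equation}\label{eq:fit}
|f(x)-\beta x|\le2n^{-1/2}\ \text{ for }|x|\le2H/\beta,\qquad
\sign(x)f(x)\ge\sqrt{2L}\ \text{ elsewhere}.
\end{equation}
Then $n\KL(f)\le C\{1+\E f(X)^2\}$, because $\Phi(-\sqrt{2L})\le1/n$.

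A lower bound on $Z$ restricts the posterior as follows.

\begin{lemma}\label{lem:local}
Let $M$ be nonrandom with $L\le M\le n^{0.44}$, and with $M=O(L)$ in the case of the Student prior. Suppose that $\Pr(Z\ge e^{-M})\to1$.
\begin{enumerate}
\item[(i)] If a set of pairs $(k,f)$ depends on the data only through the predictors, and has prior mass $o(e^{-M})$ on $\cG$, then its posterior probability tends to zero in probability.
\item[(ii)] The posterior concentrates on $1\le K\le CM$ and $nh(f)^2\le C(M+KL)$. For fixed $\omega$, it also concentrates on $KV(f)\le CM$.
\end{enumerate}
\end{lemma}

\paragraph{Proof} Given the predictors, $\Lambda(f)$ has mean at most one. Part (i) follows from Fubini's theorem and Markov's inequality for probabilities.

For (ii), we first deal with the flat intercept. Put $R=\max_i|f(X_i)-\lambda_0|$. With probability tending to one, each response value occurs at least $n/3$ times. The likelihood is then at most $\Phi(-t)^{n/3}$ when $|\lambda_0|=R+t$, $t>0$, so its integral over $|\lambda_0|>R$ is at most $C2^{-n/3}$. The true likelihood is $e^{-o_P(n)}$, since $-\E\log\Phi(Y\beta X)\le C/\beta$. Thus we may restrict the prior to $|\lambda_0|\le R$. This removes the order-zero model.

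Let $W=\bl_k'G_k\bl_k$. Under the prior, $W$ is distributed as $2\chi_k^2/\{\omega(k+1)\}$, and $R\le\sqrt{nW}$. The restricted mass of $\Pi_k$ is therefore at most $2\sqrt n\,\E\sqrt W\le C\sqrt n$. By (i) and the geometric prior, we may discard all $k>CM$.

For the remaining orders, $V\le2W$ on $\cG$. If $\omega$ is fixed, the Cauchy--Schwarz inequality and $\E e^{\chi_k^2/4}=2^{k/2}$ show that $\{kV>C'M\}$ has restricted mass $O(\sqrt n\,e^{-2M})$ for large $C'$. Under the Student prior, $\E W^\theta\le C$ for some $\theta>1/2$, which gives the same bound for $\{V>n^{C'}\}$. In both cases, by \eqref{eq:leg}, we may assume that all coefficients are bounded by a fixed power of $n$.

For each fixed $f$ we have $\E\sqrt{\Lambda(f)}=(1-h(f)^2/2)^n$, so
\[
\Pr\{\log\Lambda(f)>-nh(f)^2+t\}\le e^{-t/2}.
\]
The derivative of $\log\Phi(u)$ is at most $C(1+|u|)$, and $\sqrt\Phi$ is Lipschitz. Rounding the coefficients to a grid of mesh $n^{-C''}$, with $C''$ large, therefore changes both $\log\Lambda$ and $nh^2$ by at most one. In model $k$ the grid has at most $e^{CkL}$ points. A union bound shows that, with probability tending to one,
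\[
\log\Lambda(f)\le-nh(f)^2+CkL
\]
for all remaining $k$ and $f$. Pairs with $nh(f)^2>2M+CkL$ thus contribute $O(\sqrt n\,e^{-2M})$ to $Z$, which proves the claim (QED).

\subsection{What the responses reveal about the latent function}

\begin{lemma}\label{lem:shape}
Let $f$ have degree at most $k$, where $k\ge1$.
\begin{enumerate}
\item[(i)] If $1\le t\le\beta<\infty$, then
$\min\{1,\max_{|x|\le t/\beta}|f(x)-\beta x|\}\le Ck\sqrt\beta\,e^{2t^2}h(f)$.
\item[(ii)] Suppose that $\tau\to\infty$, $\tau/\beta^2\to0$ and $h(f)^2\le e^{-(1-o(1))\tau}$. For each fixed $\eps\in(0,1)$, we have $\sign(x)f(x)\ge(1-\eps)\sqrt{2\tau}$ outside a set of measure $o(1)$. Consequently $V(f)\ge(2-o(1))\tau$.
\item[(iii)] If $1\le S\le\beta/8$ and $|f'|\le S$ on $[-1/2,1/2]$, then $h(f)^2\ge c/S$.
\end{enumerate}
\end{lemma}

\paragraph{Proof} The integrand defining $h^2$ is at least $c\{\Phi(f(x))-\Phi(\beta x)\}^2$. For $|x|\le t/\beta$, this is at least $ce^{-4t^2}\min\{1,|f(x)-\beta x|\}^2$. By Markov's inequality on that interval, $|f(x)-\beta x|$ is at least half its maximum on a subinterval of length $c/(\beta k^2)$. This gives (i).

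For (ii), consider $x$ with $\beta|x|\ge\sqrt{2\tau}$ at which the inequality fails. The response $-\sign(x)$ has true probability at most $e^{-\tau}$, and probability at least $e^{-(1-\eps)^2\tau-o(\tau)}$ under $f$. The integrand is then at least $e^{-(1-\eps)\tau}$ for large $\tau$, so these points have measure $o(1)$. The bound on $V$ follows from \eqref{eq:odd}.

For (iii), let $1/(8S)\le x\le1/(4S)$. Then $\Phi(f(x))-\Phi(f(-x))\le0.2$, whereas $\Phi(\beta x)-\Phi(-\beta x)\ge0.68$. The integrand is thus bounded below by a constant at $x$ or at $-x$ (QED).

\section{The critical sample size for the Median Probability Model}

In this section $\omega$ is fixed and $\beta<\infty$. In view of \eqref{eq:evidence}, we call $(k+1)V(f)/4$ the \emph{cost} of $f$ in model $k$. The true line has $V=\beta^2/3$, so its cost in model one is $\beta^2/6$.

For $\log^3\beta\le\tau\le\beta$, define
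\begin{equation}\label{eq:scales}
m=\frac{3\tau}{\log(\beta^2/\tau)},\qquad a=\Big(\frac{3\tau}{\beta^2}\Big)^{1/3},\qquad
k_*=\frac ma,\qquad J(k)=\frac{\beta^2m^3}{12k^2}+\frac{k\tau}2 .
\end{equation}
Here $\tau$ plays the role of $\log n$. We shall see that a polynomial of degree $k\asymp k_*$ that fits the data must follow the line up to $|x|\approx m/k$, and must stay beyond about $\sqrt{2\tau}$ at most other points. These two requirements produce the two terms of $J$.

The minimum of $J$ is $J_*=J(k_*)=\frac34k_*\tau$, and
\begin{equation}\label{eq:J}
\frac{J(uk_*)}{J_*}=\frac{2u+u^{-2}}3,\qquad
J_*=\frac{(3\tau)^{5/3}\beta^{2/3}}{4\log(\beta^2/\tau)} .
\end{equation}
Thus $J_*$ increases with $\tau$. For fixed $\theta>0$, substituting \eqref{eq:crit} gives
\begin{equation}\label{eq:cross}
J_*\sim\theta^{5/3}\,\beta^2/6\qquad\text{when }\tau=\theta L_\beta .
\end{equation}
We shall also use that $m\ge\log^2\beta$, $a\to0$, $\tau=o(k_*)$ and $k_*=o(\beta^2)$.

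\subsection{A lower bound on the cost}

\begin{proposition}\label{prop:lower}
Let $\log^3\beta\le\tau\le\beta$. Uniformly over $k\ge1$ and polynomials $f$ of degree at most $k$ with $h(f)^2\le e^{-(1-o(1))\tau}$,
\[
\frac{(k+1)V(f)}4\ge(1-o(1))\min\Big\{\frac{(k+1)\beta^2}{12},\ J(k),\ 2J_*,\ \beta^2\Big\}.
\]
\end{proposition}

\paragraph{Proof} Lemma \ref{lem:shape}(ii) settles the case $k\ge3k_*$, and the claim is immediate if $V(f)\ge2\beta^2$. Assume that neither holds.

Put $q(x)=f(x)-\beta x$ and $\delta=\beta^{-1}\sqrt{\tau/\log\beta}$. Lemma \ref{lem:shape}(i) gives
\begin{equation}\label{eq:small}
|q|\le e^{-(1/2-o(1))\tau}\quad\text{on }[-\delta,\delta].
\end{equation}
In particular $|f(0)|\le1$, so \eqref{eq:leg} gives $|q|\le\beta^4$ on $[-1,1]$. Note also that $\log(a/\delta)\sim\frac16\log(\beta^2/\tau)$. Let $K_0$ be a large constant. There are three cases.

\medskip
\emph{Case $k\le K_0$.} On $[-1,1]$ we have $|q|\le(2/\delta)^k\max_{[-\delta,\delta]}|q|=o(1)$. Hence $V(f)\sim\beta^2/3$, which gives the first term of the minimum.

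\medskip
\emph{Case $K_0<k<k_*/K_0$.} Put $k'=\max(k,m)$ and $b=m/(10k')$. Then $a/10\le b\le1/10$, so $\delta/b\to0$, and
\[
k'b\log(4b/\delta)\le(m/10)\log\beta\le0.3\,\tau .
\]
By \eqref{eq:small}, Lemma \ref{lem:flat} applies to $q/\beta^4$ with degree bound $k'$ and $\eps=1/2$. It gives $|q|\le\beta^4e^{-cm}\le1$ for $|x|\le\sin(b/2)$. By \eqref{eq:odd}, $V(f)\ge c\beta^2b^3$. Since $\beta^2m^3/k_*^2=4J_*$, the cost is at least
\[
c\beta^2\min\{k,\,m^3/k^2\}\ge c\min\{K_0\beta^2,\,K_0^2J_*\}.
\]
We choose $K_0$ so that this exceeds $\min\{\beta^2,2J_*\}$.

\medskip
\emph{Case $k_*/K_0\le k<3k_*$.} Fix a small $\eps>0$ and put $b=(1-\eps)m/k$. Now $b\asymp a$, so
\[
kb\log(4b/\delta)=(1-\eps+o(1))\,\tau/2 .
\]
Lemma \ref{lem:flat} applies to $q/\beta^4$ again, and gives $|q|\le1$ for $|x|\le\sin((1-\eps)b)$. This interval has length $o(1)$. In \eqref{eq:odd}, use this bound inside the interval and Lemma \ref{lem:shape}(ii) outside it. We obtain
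\[
V(f)\ge(1-C\eps)\Big(\frac{\beta^2m^3}{3k^3}+2\tau\Big).
\]
The cost is therefore at least $(1-C\eps)J(k)$, and $\eps$ is arbitrary (QED).

\subsection{Polynomials that attain the bound}

\begin{proposition}\label{prop:upper}
Let $\log^3\beta\le L\le\beta$, and take $\tau=L$ in \eqref{eq:scales}. For each $\eps>0$, with probability tending to one, $\log Z\ge-(1+\eps)\,\omega J_*$.
\end{proposition}

\paragraph{Proof} It suffices to prove the bound with $C\eps$ in place of $\eps$, for $\eps<1$. Put $\delta=2H/\beta$, so that $a/\delta\asymp(\beta^2/L)^{1/6}$.

\medskip
\emph{A switch from the line to the plateau.} Take $P$ from Lemma \ref{lem:bump} with an odd $d\sim(1+\eps)k_*/2$, so that $2\ell\sim(1+\eps)m$. Take $s$ from \eqref{eq:sign} with $\gamma=\eps a/4$ and $p=\lceil20\log\beta\rceil$. Its degree is $o(k_*)$, because $m\ge\log^2\beta$. With $b=(1+\eps/2)a$, set
\[
\chi(x)=\frac12\Big\{s\Big(\frac{b+x}2\Big)+s\Big(\frac{b-x}2\Big)\Big\},\qquad
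w(x)=\frac{\int_0^xtP(t)^2\chi(t)\,dt}{\int_0^1tP(t)^2\chi(t)\,dt}.
\]
Both are even polynomials with values in $[0,1]$ on $[-1,1]$. We have $\chi\ge1/2$ on $[0,a]$ and $\chi\le\beta^{-20}$ on $[(1+\eps)a,1]$.

Markov's inequality gives $|P|\ge1/(8d^2)$ on $[a-1/(8d^4),a]$. The denominator of $w$ is therefore at least $ca/d^8\ge c\beta^{-17}$. Consequently, for large $\beta$,
\[
w(x)\le\beta^{18}(ex/a)^{2\ell}\ \text{ on }[0,a],\qquad 1-w\le\beta^{-2}\ \text{ on }[(1+\eps)a,1].
\]
The first bound gives $w\le1/2$ on $[0,a/3]$. Since $2\ell\log\{a/(e\delta)\}\sim(1+\eps)L/2$, it also gives $w\le n^{-1/2-\eps/4}$ on $[0,\delta]$.

Now define the odd polynomial
\[
f_*(x)=\beta x\{1-w(x)\}+Hs(x)w(x).
\]
It belongs to a model of order $k=(1+\eps+o(1))k_*$. On $[0,\delta]$, $|f_*-\beta x|\le3Hw\le n^{-1/2}$. On $[\delta,a/3]$, $f_*\ge\beta x/2\ge H$. On $[a/3,1]$, it is a convex combination of $\beta x\ge H$ and $Hs(x)\ge H-1$. Finally,
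\[
V(f_*)\le\int_0^{(1+\eps)a}\max(\beta x,H)^2\,dx+(H+1)^2\le\{(1+\eps)^3+2+o(1)\}L .
\]

\medskip
\emph{A set of sufficient volume around $f_*$.} Consider the cube of polynomials $u$ of degree at most $k$ whose Legendre coefficients are bounded by $(k+1)^{-2}/2$. They satisfy $|u|\le1/2$ on $[-1,1]$.

Write $u(x)=\sum_ic_i(x/a)^i$. By \eqref{eq:growth} and Cauchy's estimate, $|c_i|\le e^{ka}\le n$. Since $\delta/a\to0$, the terms with $i>L$ contribute at most $1/n$ on $[-\delta,\delta]$. Partition the cube according to the integers $\lfloor nc_i\rfloor$, $i\le L$. There are $e^{O(L^2)}$ classes, and two members of a class differ by at most $4/n$ on $[-\delta,\delta]$.

Choose a class of largest volume and a member $u_0$ of it. Let $B$ consist of the polynomials $f_*+u-u_0$, with $u$ in that class. Then
\[
\log|B|\ge-C(k\log k+L^2)=-o(J_*).
\]
Every $f\in B$ satisfies \eqref{eq:fit} and $V(f)\le\E f(X)^2\le(3+C\eps)L$. Thus $n\KL(f)=O(L)=o(J_*)$, and \eqref{eq:evidence} gives the result (QED).

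\subsection{The transition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:truth} and the priors of Section 3.1, with $\omega$ fixed. Let $\beta\to\infty$ through finite values, with $\log n\ge\log^3\beta$.
\begin{enumerate}
\item[(a)] If $\liminf(\log n)/L_\beta>1$, the posterior concentrates on $K=1$.
\item[(b)] If $\limsup(\log n)/L_\beta<1$, then for every $\eta>0$ the posterior concentrates on
\[
\Big|\frac K{k_*}-1\Big|\le\eta,\qquad\Big|\frac{V(f)}{3\log n}-1\Big|\le\eta,
\qquad\text{where }k_*=\frac{(3\beta\log n)^{2/3}}{\log(\beta^2/\log n)} .
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof} In both parts we shall apply Lemma \ref{lem:local} with some $M=O(\beta^2+L)=n^{o(1)}$. It then suffices to consider orders $1\le k\le CM$, and in model $k$ the set $\cH_k$ on which $h(f)^2\le CML/n=n^{-1+o(1)}$.

We first bound the prior mass of a subset $\cS\subset\cH_k$ on which the cost is at least $t$. For fixed $\eps\in(0,1/3)$, we claim that on $\cG$, uniformly in $k$,
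\begin{equation}\label{eq:mass}
\Pi_k(\cS)\le n^{-\min(k+1,3)/2+o(1)}\,e^{-(1-3\eps)\omega t}.
\end{equation}
For large $n$, the prior density on $\cS$ is at most
\[
\{C(k+1)\}^{k/2}\,e^{-(1-3\eps)\omega t}\,e^{-\eps\omega(k+1)V/4}\,e^{-\eps\omega(k+1)V/4}.
\]
Let $k\ge2$. By Lemma \ref{lem:shape}(i), each of $f(0)$ and $f(\pm1/\beta)$ lies in an interval of length $n^{-1/2+o(1)}$. The map from $(\lambda_0,\lambda_1,\lambda_2)$ to these values has determinant of order $\beta^{-3}$. For fixed $\lambda_3,\ldots,\lambda_k$, the section of $\cS$ therefore has volume at most $n^{-3/2+o(1)}$.

Integrating the last exponential over $\lambda_3,\ldots,\lambda_k$ gives at most $\{C/(\eps(k+1))\}^{(k-2)/2}$. The powers of $k+1$ cancel except for one, which is $n^{o(1)}$. A factor $(C/\eps)^k$ remains. It is absorbed by the other exponential in $V$, since Lemma \ref{lem:shape}(ii) with $\tau=\min(L,\beta)$ shows that $V\to\infty$ uniformly on the sets $\cH_k$. This proves \eqref{eq:mass}. For $k=1$, use two of the three values.

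\medskip
For (a), let $B$ be the set of lines whose two coefficients are within $n^{-1/2}$ of the true ones. By \eqref{eq:kl}, $n\KL\le1$ on $B$, so \eqref{eq:evidence} gives
\[
\log Z\ge-L-(1+o(1))\,\omega\beta^2/6-O_P(1).
\]
Choose $\theta>1$ with $\tau=\theta L_\beta\le L$ eventually. By Proposition \ref{prop:lower} and \eqref{eq:cross}, there is $\zeta>0$, depending only on $\theta$, such that the cost is at least $(1+3\zeta)\beta^2/6$ on every $\cH_k$ with $k\ge2$. Take $M=1.1L+(1+\zeta)\omega\beta^2/6$. For small $\eps$, \eqref{eq:mass} gives
\[
\sum_{2\le k\le CM}\pi_k\Pi_k(\cH_k)\le n^{-3/2+o(1)}e^{-(1+2\zeta)\omega\beta^2/6}=o(e^{-M}).
\]
Lemma \ref{lem:local} now gives (a).

\medskip
For (b), take $\tau=L$. By \eqref{eq:cross} and the monotonicity of $J_*$, we have $\limsup6J_*/\beta^2<1$. For any $\zeta>0$, Proposition \ref{prop:upper} allows $M=(1+\zeta)\omega J_*$. By \eqref{eq:mass} and Lemma \ref{lem:local}(i), the posterior concentrates on pairs with cost at most $(1+3\zeta)J_*$.

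On the other hand, Proposition \ref{prop:lower} shows that the cost is at least $(1-o(1))J_*$ on every $\cH_k$. By \eqref{eq:J}, it exceeds $(1+3\zeta)J_*$ whenever $|k/k_*-1|>\eta$, provided that $\zeta$ is small enough. This proves the assertion about $K$. Since $\eta$ and $\zeta$ can be arbitrarily small and $4J_*/k_*=3L$, the assertion about $V$ follows (QED).

\bigskip
Neither $\omega$ nor $\rho$ appears in the conclusions. Just below the transition, the selected order is of size $\beta^{6/5}(\log\beta)^{-3/5}$, and just above it the order is one. Part (b) also shows that the coefficients are badly estimated. The posterior puts $\sum_{j\ge1}\lambda_j^2$ near $3\log n$, a vanishing fraction of the true value $\beta^2/3$.

\section{Smaller samples and separated responses}

It remains to treat $\log n\le\log^3\beta$. Here the sample may be too small to determine the slope, and a simpler construction is enough.

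\begin{theorem}\label{thm:small}
Assume \eqref{eq:truth} and the priors of Section 3.1, with $\omega$ fixed. Let $n,\beta\to\infty$ with $\log n\le\log^3\beta$, allowing $\beta=\infty$. Let $D_n\to\infty$ be arbitrary.
\begin{enumerate}
\item[(a)] For each fixed $k$, the posterior concentrates on $K>k$.
\item[(b)] If $\log n=O(\log\beta)$ or $\beta=\infty$, it concentrates on $r_n/D_n\le K\le D_nr_n$, where
\[
r_n=\min\big\{n^{2/5}(\log n)^{-3/5},\ (\beta^2/\log n)^{1/3}\big\}.
\]
\item[(c)] If $\beta=\infty$, the model averaging predictor $\bar\mu(x)=\E\{\Phi(f(x))\mid\text{data}\}$ satisfies
\[
\int_{-1}^1(\bar\mu-\mu)^2\ge n^{-3/5}(\log n)^{2/5}/D_n
\]
with probability tending to one.
\end{enumerate}
\end{theorem}

\paragraph{Proof} Put $A=\min\{\beta,\,n^{3/5}L^{-2/5}\}$, so that $r_n=(A^2/L)^{1/3}\to\infty$ and $Ar_nL\le n$. Let $r\sim r_n$ be odd, and let $p=1+\lfloor3L/\log\beta\rfloor$. Define
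\[
w=(1-\kappa_r)^p,\qquad s(x)=2r\int_0^x\kappa_r,\qquad f_*(x)=Ax\{1-w(x)\}+Hs(x)w(x).
\]
By \eqref{eq:kappa}, $w\le1/3$ on $[0,1/r]$ and $s\ge1$ on $[1/r,1]$. Also $1-w\le p\kappa_r$ and $s(x)\le\min(2rx,4)$ on $[0,1]$. Since $A/r\ge H$ eventually, we obtain
\begin{equation}\label{eq:crude}
\min(Ax/2,H)\le f_*(x)\le3Ax\ \text{ on }[0,1],\qquad
V(f_*)\le C(p^2A^2/r^3+L)\le Cp^2L .
\end{equation}
The polynomial $f_*$ is odd, with degree at most $k=5pr$. Let $B$ consist of the polynomials in model $k$ whose coefficients are within $n^{-2}$ of those of $f_*$. They are uniformly within $1/n$ of $f_*$, and $\log|B|\ge-CkL$.

If $A=\beta$, then $r\ge\sqrt\beta$, and for $|x|\le2H/\beta$ we have $w\le(C/r)^p\le\beta^{-p/3}\le1/n$. Thus \eqref{eq:fit} holds on $B$, and $n\KL\le Cp^2L$. If $A<\beta$, then \eqref{eq:crude} and the second bound in \eqref{eq:kl} give, on $B$,
\[
n\KL\le Cn\int_0^1\big\{\Phi(1-Ax/2)+n^{-1}+\Phi(-Ax)(1+A^2x^2)\big\}\,dx\le Cn/A\le CrL .
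\]
In both cases \eqref{eq:evidence} yields $\log Z\ge-O_P(p^3rL)$. We may therefore apply Lemma \ref{lem:local} with $M=Dp^3rL$, where $D\to\infty$ as slowly as we wish.

That lemma gives $KV\le CM$ and $h^2\le CML/n\le n^{-1/2}$. Lemma \ref{lem:shape}(ii) with $\tau=L/2$ gives $V\ge L/2$. It follows that $KL\le CM$, and hence that $h^2\le CM/n$. By Lemma \ref{lem:shape}(iii) and \eqref{eq:leg},
\begin{equation}\label{eq:slope}
\frac{cA}{Dp^3}\le c\min\Big(\beta,\frac nM\Big)\le\max_{|x|\le1/2}|f'|\le CK^{3/2}\sqrt V\le CK\sqrt M .
\end{equation}
Since $A^2\sim r^3L$, the posterior concentrates on
\[
c\,r\,(Dp^3)^{-3/2}\le K\le C\,r\,Dp^3 .
\]
When $p$ is bounded, this proves (a) and (b). Along a subsequence on which $p\to\infty$, we have $A=\beta$, $r\ge\sqrt\beta$ and $p\le1+3\log^2\beta$. The lower bound still diverges, which proves (a) in general.

For (c) we have $p=1$. By \eqref{eq:slope}, the posterior concentrates on $\max_{|x|\le1/2}|f'|\le CD^{3/2}A$. Hence, with probability tending to one, $\bar\mu(x)-\bar\mu(-x)\le1/2$ for all $0<x\le c/(D^{3/2}A)$. Since $\mu(x)-\mu(-x)=1$, the integrated squared error is at least $c/(D^{3/2}A)$ (QED).

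\bigskip
Together, Theorems \ref{thm:main} and \ref{thm:small}(a) establish the transition at \eqref{eq:crit}. Part (c) shows that prediction can suffer as well. With separated responses, the order-one curve $\Phi(n(x-\hat x))$, where $\hat x$ is any point between the two classes, has integrated squared error $O_P(1/n)$.

\section{A mixture of $g$-priors for binary responses}

For normal responses, \citet{TG} put a distribution on $\omega$, with the Gamma family among their choices. Doing so for binary responses reduces the required sample size to a power of $\beta$.

\begin{theorem}\label{thm:student}
Assume \eqref{eq:truth}, the Student prior with $\nu>1$, and the geometric prior on the order. As $n,\beta\to\infty$, allowing $\beta=\infty$, the posterior concentrates on $K\le C\log n$. If $n\ge\beta^{2\nu+12}$, it concentrates on $K=1$.
\end{theorem}

\paragraph{Proof} Let $A=\min(\beta,n)$, and let $B$ be the set of lines whose coefficients are within $n^{-1/2}$ of those of $Ax$. Then $n\KL\le C$ on $B$, by the first bound in \eqref{eq:kl} if $\beta\le n$, and by the second otherwise. On $\cG$, the prior density on $B$ is at least $cA^{-\nu-1}$. By \eqref{eq:jensen}, Lemma \ref{lem:local} applies with
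\[
M=L+(\nu+1)\log A+\log L=O(L).
\]
Thus the posterior concentrates on $1\le K\le CL$ and $h(f)\le CL/\sqrt n$.

Now let $n\ge\beta^{2\nu+12}$. By Lemma \ref{lem:shape}(i), each of $f(0)$ and $f(\pm1/\beta)$ lies in an interval of length $CL^2\sqrt{\beta/n}$. For $k\ge2$ and fixed $\lambda_3,\ldots,\lambda_k$, this confines $(\lambda_0,\lambda_1,\lambda_2)$ to a set of volume at most $CL^6\beta^{9/2}n^{-3/2}$.

On $\cG$, the conditional density of $(\lambda_1,\lambda_2)$, given $\omega$ and the higher coefficients, is at most $C\omega(k+1)$. The remaining pairs with $k\ge2$ therefore have prior mass at most $CL^7\beta^{9/2}n^{-3/2}$. The ratio of this to $e^{-M}$ is $CL^8\beta^{\nu+11/2}n^{-1/2}$, which tends to zero. Lemma \ref{lem:local}(i) completes the proof (QED).

\section{Concluding Remarks}

Any guarantee that the binary procedure of \citet{TG} recovers a linear probit with large slope $\beta$ must allow $\exp\{(1-o(1))L_\beta\}$ observations. For the model \eqref{eq:truth} this bound is sharp, including the constant in the exponent. The posterior itself concentrates on the wrong orders, so replacing its median by another fixed quantile would not help. Nor would a larger fixed prior variance or a smaller fixed inclusion probability. A Student prior brings the requirement down to a power of $\beta$, although we have not optimized the exponent in Theorem \ref{thm:student}.

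Our results assume a uniform predictor and a line that crosses zero at the midpoint of its range. They are asymptotic in $\beta$, and \eqref{eq:crit} should not be read as a numerical approximation for moderate slopes. They concern binary responses only, and leave aside the optimality result of \citet{TG} for normal responses. Other designs, and the posterior when $(\log n)/L_\beta\to1$, remain to be studied.

\end{document}
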